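\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theo}{Theorem}
\newcommand{\Pmax}{\bar{P}_{\max}}
\newcommand{\Pmin}{\bar{P}_{\min}}

\begin{document}

\title{On minimum-switching dispatch for bidirectional storage fleets with partial availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often the devices of a storage fleet must switch in order to deliver a power profile known in advance. Devices have their own availability windows, capacities, efficiencies and power ratings (the same in both directions for bidirectional devices), and do not self-discharge. The governing quantity is a convex functional $J$: power mileage in units of the rating, plus energy throughput in units of the capacity. For $N$ devices and a feasible demand that is constant on each of $K$ slots, linear programming yields a schedule with at most six times the minimum number of switchings, plus $O(K+N)$. This holds if devices are lossless, or do not cross-charge, or excess power may be spilled. Otherwise, infinitely many switchings can be necessary. A further factor of ten confines all devices, except one per octave of ratings at any time, to idle or rated power. Finally, every schedule with finite $J$ can be converted to idle and rated power only, so that \emph{each} device $i$ switches $O(1+J_i)$ times, where $J_i$ is its own share of $J$. All energy constraints hold exactly, and the aggregate error is at most the largest rating times $O(1+\log(N+J))$. The logarithm is unavoidable.
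\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{leets} of electric vehicles and small batteries are expected to take a growing part in the balancing of power systems. An aggregator commits such a fleet to one power profile, and must then divide that profile among devices that differ in size and efficiency and are connected at different times. In the usual models, a device can take any power within its rating and can change it arbitrarily often. Actual equipment is less accommodating. Many chargers are simply switched on or off, each new set-point has to be communicated, and repeated interruptions wear the hardware.

It is therefore important to know how much of the flexibility promised by the ideal model can be delivered with few switchings. The question is most delicate when devices both charge and discharge. A device may then become empty or full many times, and each such contact restricts the ways in which its schedule can be rearranged.

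The ideal model is by now well understood. For discharging fleets with full availability, a greedy policy is optimal and the feasible profiles have a simple description \cite{ETAtops,ETAtosg,phtr}. Angeli, Dong and Strbac \cite{ADS,ADSexact} extended the policy and the description to partial availability. Generalized polymatroids give exact aggregate models of lossless bidirectional fleets \cite{mukhi,arvis}, and sufficient conditions for the realizability of a composite battery are given in \cite{elsaadany}. The subject of these works is feasibility rather than the number of switchings. Discrete charging levels and on-off switchings are considered in \cite{sun}, and necessary conditions on the profiles of thermostatic loads with cycling constraints in \cite{coffman}. Rounding methods of mixed-integer optimal control \cite{sager,zeile} meet state constraints up to an error, which is reduced by switching more often. Shapley--Folkman arguments \cite{aubin} leave one exceptional device per time slot, and each of these may switch in every slot. For unidirectional devices of equal rating, the problem is one of preemptive scheduling \cite{mcnaughton,horn,sahni,megow}. There, each job has a single constraint on its total work, and repeated contacts with energy bounds do not arise.

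The present paper starts from the set-up of \cite{ADS}, whose conclusions name more realistic devices, bidirectional transfers and multi-area dispatch as open directions. We allow bidirectional devices with conversion losses, one rating per device and no self-discharge. Demand and availability are known in advance, which \cite{ADS} shows to be indispensable in general for the demand. We introduce a convex functional $J$, the sum of normalized mileage and normalized throughput, and prove the following.
\begin{itemize}
\item Any schedule of $N$ devices that is constant on each of $K$ slots can be replaced by one with the same aggregate power, final energies and throughputs, and with $O(J+K+N)$ switchings. At most one device per octave of ratings needs to run at part load at any time (Theorem \ref{main}).
\item If no device may run at part load, each device $i$ can be limited to $O(1+J_i)$ switchings, at the price of an aggregate error logarithmic in $N+J$. This order of error is optimal (Theorems \ref{individual} and \ref{lower}).
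\item Minimizing the number of switchings is NP-hard, but linear programming attains six times the minimum, plus $O(K+N)$ (Theorem \ref{approx}). This requires a piecewise constant demand, and either no losses, or no cross-charging, or the freedom to spill. Without these conditions the minimum can be infinite.
\item Under the same conditions, the devices together need no more mileage than the demand itself, plus four ratings per window (Theorem \ref{mileage}). For bounded ratios of ratings and exact balance, this gives an explicit two-sided estimate of the minimum number of switchings. The lossless and spilling cases of Theorems \ref{approx} and \ref{mileage} extend to multi-area transport networks.
\end{itemize}
To the best of our knowledge, no such guarantees were available for bidirectional fleets with energy bounds. The main new step is Lemma \ref{face}: apart from contacts paid for by $J$, the energy bounds remove at most half of the degrees of freedom of a schedule. The two auxiliary rounding lemmas adapt known ideas, which are credited where they are stated.

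\section{Problem formulation and preliminary results}

\subsection{System description and objectives}
A fleet $\mathcal{N}$ of $N$ devices operates over $\mathcal{T}=[0,T)$. Device $i$ has a rating $\bar P_i>0$, a capacity $\bar E_i>0$ and a round-trip efficiency $\eta_i\in(0,1]$. Its availability set $\mathcal{A}_i\subseteq\mathcal{T}$ is a union of $W_i\ge1$ windows of the form $[a,b)$. We write $W=\sum_iW_i$, denote the extreme ratings by $\Pmax$ and $\Pmin$, and let $\kappa=\Pmax/\Pmin$.

The power $u_i(t)$ is positive when discharging. Energy is measured externally, as in \cite{ADS}, so that
\begin{equation}\label{dyn}
\dot E_i=g_i(u_i),\qquad g_i(v):=\min\{-v,-\eta_iv\},
\end{equation}
with $E_i(0)$ given. The function $g_i$ is concave and strictly decreasing, and $|g_i|$ is convex. The power range $\mathcal{U}_i$ is one of $[-\bar P_i,\bar P_i]$, $[0,\bar P_i]$ and $[-\bar P_i,0]$. A measurable profile $u_i$ is \emph{admissible} if
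\begin{equation}\label{adm}
\begin{aligned}
&u_i(t)\in\mathcal{U}_i, && u_i(t)=0\ \text{ for } t\notin\mathcal{A}_i,\\
&0\le E_i(t)\le\bar E_i, && E_i(T)\ge E_i^f,
\end{aligned}
\end{equation}
where $E_i^f$ is a given target. A \emph{dispatch} $u$ is a family of admissible profiles, and its \emph{aggregate} is $\sum_iu_i$.

We consider three regimes in which a dispatch \emph{serves} a demand $d:\mathcal{T}\to\mathbb{R}$.
\begin{itemize}
\item[R1:] All $\eta_i$ equal $1$, and $\sum_iu_i=d$.
\item[R2:] Efficiencies are arbitrary, $\sum_iu_i=d$, and no two devices have powers of opposite sign at the same time (no cross-charging).
\item[R3:] Efficiencies are arbitrary and $\sum_iu_i\ge d$ (any excess is spilled).
\end{itemize}
A demand is \emph{feasible} if some dispatch serves it. The setting of \cite{ADS} is R2 with $\mathcal{U}_i=[0,\bar P_i]$ and $E_i^f=0$.

All signals are extended by zero outside $\mathcal{T}$. Signals that agree almost everywhere are identified, and those of bounded variation are taken right-continuous. If $u_i$ is a step function, its number of \emph{switchings} $S_i(u)$ is its number of discontinuities. Otherwise $S_i(u)=+\infty$. Our objective is to keep $S(u)=\sum_iS_i(u)$, or each of its terms, small. The minimum of $S$ over dispatches serving $d$ is denoted by $S^*$.

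The values $-\bar P_i$, $0$ and $\bar P_i$ are the \emph{modes} of device $i$. A device \emph{modulates} when its power is not a mode. A dispatch is \emph{three-mode} if no device ever modulates.

A \emph{grid} is a set of instants $0=t_0<\dots<t_K=T$ containing all window endpoints. Slot $k$ is $[t_{k-1},t_k)$ and has length $\Delta_k$. A \emph{grid dispatch} has a constant value $u_{ik}$ on each slot, and we set $u_{i0}=u_{i,K+1}=0$. Statements on computing time refer to rational data. They use the facts that linear programming, finding a vertex of a polytope, and writing a point as a convex combination of vertices all take polynomial time \cite{schrijver}.

\subsection{Mileage and cycling}
Let $V(f)$ be the total variation of $f$ on $\mathbb{R}$, and define
\begin{equation}\label{defJ}
\begin{gathered}
M_i(u)=\frac{V(u_i)}{\bar P_i},\qquad
\Gamma_i(u)=\frac{1}{\bar E_i}\int_{\mathcal{T}}|g_i(u_i(t))|\,dt,\\
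J_i(u)=M_i(u)+\Gamma_i(u).
\end{gathered}
\end{equation}
Thus $M_i$ is the mileage in units of the rating, and $\Gamma_i$ is the number of equivalent half cycles. Both are convex in $u_i$. The sums over the fleet are denoted by $M$, $\Gamma$ and $J$.

A \emph{plateau} of a step profile is a maximal interval on which it is constant. A switching changes the power by at most $2\bar P_i$. Each nonzero plateau begins with a switching and moves the energy by at most $\bar E_i$. Hence every dispatch satisfies
\begin{equation}\label{easy}
M_i\le2S_i,\qquad\Gamma_i\le S_i,\qquad J_i\le3S_i .
\end{equation}
Our results provide converses to (\ref{easy}).

Two elementary properties of $V$ will be used. A \emph{run} of a grid profile is a maximal interval on which it has a constant nonzero sign.
\begin{itemize}
\item[V1:] The variation of a grid profile is the sum of the variations of its runs, each extended by zero.
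\item[V2:] Replacing a signal on each slot by a constant between its infimum and supremum there does not increase $V$.
\end{itemize}
Property V2 is clear when the constants are samples of the signal, and follows in general by convexity and continuity.

Fix a device and an admissible grid profile $u_i$. Let $\mathcal{Q}(u_i)$ be the set of admissible profiles $y_i$ on the same grid such that:
\begin{enumerate}
\item each $y_{ik}$ is zero or has the sign of $u_{ik}$;
\item each $y_{i,k+1}-y_{ik}$, $0\le k\le K$, is zero or has the sign of $u_{i,k+1}-u_{ik}$;
\item $E_i(T)$, $M_i$ and $\Gamma_i$ are the same as for $u_i$.
\end{enumerate}
Under the first two conditions, the energies at the grid points, $M_i$ and $\Gamma_i$ are affine in $y_i$. So $\mathcal{Q}(u_i)$ is a polytope containing $u_i$. A plateau is called \emph{free} if its level is not a mode.

\begin{lemma}\label{face}
Let $y_i\in\mathcal{Q}(u_i)$ have $L_i$ free plateaus, and let $\nu_i$ be the dimension of the smallest face of $\mathcal{Q}(u_i)$ containing $y_i$. Then
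\begin{equation}\label{facebound}
L_i\le\Gamma_i+\tfrac12M_i+2\nu_i+6 .
\end{equation}
Moreover, at most $M_i$ switchings of $y_i$ are not endpoints of free plateaus.
\end{lemma}

\begin{proof}
Call $t_k$ a \emph{mark} if $k\in\{0,K\}$, or if the device is empty or full at $t_k$ under $y_i$. Call the interval between two consecutive marks an \emph{arc}. The energy is strictly monotone along a run, so no mark is interior to a run. Hence each run, and each free plateau, lies within one arc. Let $R$ be the number of arcs with at least one free plateau, and $R_1$ the number with exactly one. Then $2R\le L_i+R_1$.

Consider small perturbations of the levels of the $L_i$ free plateaus. They respect the power, availability and sign conditions. They also respect the conditions on increments, since zero increments remain zero and nonzero ones keep their sign. Require that the energy change over each arc, $M_i$ and $\Gamma_i$ be unaffected. This amounts to $R+2$ homogeneous linear equations. The energy at all marks is then unchanged, and the energy bounds at the other grid points are slack. So $y_i$ can move within $\mathcal{Q}(u_i)$ in both senses along any solution of these equations. Therefore $\nu_i\ge L_i-R-2$, which gives
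\[ L_i\le R_1+2\nu_i+4 . \]

It remains to bound $R_1$. Set aside the first and the last arc. Any other arc either joins the two energy bounds, or starts and ends at the same bound. An arc of the first kind contributes at least $1$ to $\Gamma_i$. Consider an arc of the second kind with exactly one free plateau. Its net energy change is zero, so it contains another nonzero plateau, whose level must be $\pm\bar P_i$. By V1, the run containing this plateau contributes at least $2$ to $M_i$, and different arcs give different runs. Hence $R_1\le2+\Gamma_i+M_i/2$, and (\ref{facebound}) follows.

Finally, a switching that is not an endpoint of a free plateau joins two modes, and contributes at least $1$ to $M_i$.
\end{proof}

\subsection{Equivalent dispatch with few switchings}
We say that a dispatch $y$ \emph{conforms} to $u$ if, for every $i$, it has the same $E_i(T)$ and $\Gamma_i$, and $y_i(t)$ is always zero or of the sign of $u_i(t)$. In particular, $y$ introduces no cross-charging. Our first result holds for arbitrary efficiencies and needs none of R1--R3.

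\begin{theo}\label{main}
Let $u$ be a grid dispatch with $K$ slots, and let
\[ B=2J(u)+4K+12N . \]
Each of the following dispatches exists, conforms to $u$, and can be computed in polynomial time:
\begin{enumerate}
\item a dispatch on the same grid, with the same aggregate as $u$ and at most $B$ switchings;
\item a dispatch with the same aggregate as $u$ and at most $10B$ switchings, in which at most $1+\lfloor\log_2\kappa\rfloor$ devices modulate at any time;
\item a three-mode dispatch with at most $11B$ switchings, whose aggregate is always within $2\Pmax$ of that of $u$.
\end{enumerate}
In the last two cases, switchings may occur inside slots.
\end{theo}

The passage from the first statement to the second involves no energy bounds. It rests on the following lemma.

\begin{lemma}\label{merit}
Consider $L$ jobs. Job $j$ has a half-open interval $I_j$, a rating $p_j\in[p,2p]$ and a level $c_j\in(0,p_j)$. One can compute in polynomial time step functions $w_j:I_j\to[0,p_j]$ such that:
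\begin{enumerate}
\item the mean of $w_j$ over $I_j$ is $c_j$;
\item $\sum_{j:t\in I_j}(w_j(t)-c_j)=0$ for all $t$;
\item for each $t$, at most one $j$ has $0<w_j(t)<p_j$;
\item there are at most $20L$ pairs $(j,t)$ in which $t$ is an endpoint of $I_j$ or a discontinuity of $w_j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appmerit}. It gives each job two priorities, an idea from rate splitting and generalized time sharing in information theory \cite{grant,rimoldi}, and finds them by an ascending procedure of the kind used for stable allocations \cite{baiou}.

\begin{proof}[Proof of Theorem \ref{main}]
Let $y$ be a vertex of the polytope
\[ \Big\{y\in\prod_i\mathcal{Q}(u_i):\ \sum_iy_{ik}=\sum_iu_{ik},\ 1\le k\le K\Big\}, \]
and define $\nu_i$ and $L_i$ as in Lemma \ref{face}. If $\sum_i\nu_i>K$, some nonzero direction parallel to the product of the corresponding faces preserves the $K$ sums. Then $y$ could move in both senses along it, which is impossible at a vertex. So $\sum_i\nu_i\le K$. With $L=\sum_iL_i$, summing (\ref{facebound}) gives
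\begin{equation}\label{ML}
M+2L\le2\Gamma+2M+4K+12N=B .
\end{equation}
Since $S(y)\le M+2L$, the first statement follows.

Next, turn each free plateau of $y_i$ into a job of rating $\bar P_i$. A plateau of level $v>0$ gives $c_j=v$, and will be replaced by $w_j$. A plateau of level $v<0$ gives $c_j=v+\bar P_i$, and will be replaced by $w_j-\bar P_i$. Apply Lemma \ref{merit} separately to each class of ratings
\[ (2^{-r-1}\Pmax,\,2^{-r}\Pmax],\qquad 0\le r\le\lfloor\log_2\kappa\rfloor . \]
Each replacement keeps the integral of the plateau and never takes the opposite sign. The energy therefore still moves monotonically between the same two values. The new profiles are admissible, conform to $u$ and have the same aggregate. At most one device per class modulates at any time. There are at most $M+20L\le10B$ switchings.

For the third statement, consider the times at which $0<w_j<p_j$. Set $w_j=p_j$ at those before an instant $\tau_j$, and $w_j=0$ at the others. By continuity, $\tau_j$ can be chosen to preserve the integral. This adds at most one switching per job, for a total of at most $M+21L\le11B$. At any time at most one job per class is altered, so the aggregate changes by at most $\sum_r2^{-r}\Pmax\le2\Pmax$.
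\end{proof}

\section{Discussion and Interpretations}

\subsection{What is preserved}
The first two dispatches of Theorem \ref{main} have the same aggregate, final energies and throughputs as $u$. The unserved energy and the end-of-horizon flexibility studied in \cite{ADS} are thus unchanged, and so are conversion losses and any wear cost that depends on throughput. The theorem can be applied after these criteria have been optimized.

If all ratings equal $\bar P$ and the aggregate takes values in $\bar P\mathbb{Z}$, one device cannot modulate alone. The second dispatch is then three-mode and has no tracking error.

\subsection{Hardness of exact minimization}
Computing $S^*$ is NP-hard in each regime. Consider the NP-complete 3-Partition problem \cite{garey}: given $3r$ integers in $(b/4,b/2)$ with sum $rb$, decide whether they form $r$ groups of sum $b$. Take $3r$ lossless discharge-only devices of rating $b$, always available, with these initial energies and zero targets. Let $d$ consist of $r$ separated pulses of height $b$ and unit length. All the stored energy is needed. So every device switches at least twice, and exactly twice only if it works within a single pulse. Conversely, a partition lets each device run at constant power throughout one pulse. Hence $S^*=6r$ if and only if the partition exists.

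\subsection{Impossibility of finite switching outside R1--R3}
The three regimes leave out the combination of losses, cross-charging and exact balance. In that case a feasible step demand can require infinitely many switchings.

Take two bidirectional devices, available on $[0,2)$, with $\bar P_i=\bar E_i=E_i(0)=1$, $\eta_i=1/2$ and $E_i^f=0$. Let $d=0$ on $[0,1)$ and $d=-1$ on $[1,2)$. On the intervals $[2^{-r-1},2^{-r})$, $r\ge0$, let one device discharge and the other charge at rated power, with the roles alternating in $r$. At time $2^{-r}$, the device that has just charged is full and the other lacks $2^{-r-1}$. At time $1$ one device lacks $1/2$, and it can absorb the demand on $[1,2)$. So $d$ can be matched exactly.

Now consider a dispatch with finitely many switchings and aggregate $d$. If both devices are full at the start of an interval of constant powers, neither can charge on it. By induction both are idle throughout $[0,1)$. They are full at time $1$ and cannot absorb the demand, a contradiction.

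\section{Three-mode dispatch under switching budgets}
In this Section profiles need not be piecewise constant, efficiencies are arbitrary, and no device is allowed to modulate. We compare a switching budget pooled over the fleet with a separate budget for each device.

\begin{lemma}\label{togrid}
Let $u$ be a dispatch with $J(u)<\infty$. There is a grid dispatch with at most $M(u)+2W+1$ slots, the same final energies and no larger $M_i$ or $\Gamma_i$, whose aggregate is always within $\Pmax$ of that of $u$.
\end{lemma}

\begin{proof}
Let $F(t)$ be the sum of the variations of the $u_i$ on $(-\infty,t]$. It is nondecreasing, right-continuous and at most $M(u)\Pmax$. Take as grid points $0$, $T$, the window endpoints, and the first times at which $F$ reaches or exceeds each positive multiple of $\Pmax$. On each slot, the oscillations of the $u_i$ add up to at most $\Pmax$.

Define $y_{ik}$ by letting $g_i(y_{ik})$ be the mean of $g_i(u_i)$ over slot $k$. The energies at the grid points are unchanged, and $\Gamma_i$ does not increase. Since $g_i$ is monotone, $y_{ik}$ lies between the infimum and supremum of $u_i$ on the slot. This gives admissibility, the error bound and, by V2, the bound on $M_i$.
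\end{proof}

For this grid dispatch, $B\le6J(u)+24W$. Theorem \ref{main} then shows that a pooled budget entails a bounded error.

\begin{corollary}\label{pooled}
For every dispatch $u$ with $J(u)<\infty$ there is a three-mode dispatch with the same final energies and at most $66J(u)+264W$ switchings, whose aggregate is always within $3\Pmax$ of that of $u$.
\end{corollary}

Such a dispatch might concentrate the switchings on a few devices. The next result reverses (\ref{easy}) for all devices at once.

\begin{theo}\label{individual}
Let $u$ be a dispatch with $n:=N+J(u)<\infty$. There is a three-mode dispatch $y$, with the same final energies and no larger $\Gamma_i$, such that
\begin{equation}\label{perdevice}
S_i(y)\le34\,(J_i(u)+1),\qquad\forall\,i\in\mathcal{N},
\end{equation}
and, for all $t\in\mathcal{T}$,
\begin{equation}\label{logerror}
\Big|\sum_iy_i(t)-\sum_iu_i(t)\Big|\le56\,\Pmax\log_2(8n).
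\end{equation}
If $u$ is a grid dispatch, $y$ conforms to $u$ and can be computed in polynomial time.
\end{theo}

We need a selection lemma. Its proof, in Appendix \ref{apphalving}, is the grouping and halving argument of \cite{karmarkar,bohus}.

\begin{lemma}\label{halving}
Consider at most $n$ functions $f_j$, where $n\ge1$. Each is given as a finite convex combination of step functions, called its \emph{patterns}, with $V\le\Lambda$. One can select in polynomial time a pattern $\phi_j$ of each $f_j$ so that
\[ \Big|\sum_j(\phi_j(t)-f_j(t))\Big|\le8\Lambda\log_2(2n),\qquad\forall\,t. \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{individual}]
By Lemma \ref{togrid} we may assume that $u$ is a grid dispatch, at the cost of an error $\Pmax$.

i) \emph{Cutting into segments}: For device $i$, give slot $k$ the weight
\[ \omega_k=\frac{|u_{ik}-u_{i,k-1}|}{\bar P_i}+\frac{\Delta_k|g_i(u_{ik})|}{\bar E_i}. \]
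A \emph{segment} is a maximal set of slots with the same value of $\lfloor\omega_1+\dots+\omega_k\rfloor$. Device $i$ has at most $J_i+1$ segments, and the fleet at most $n$. Regard each segment as a separate device. It has the parameters of device $i$, starts with the energy that $i$ has when the segment begins, has zero target, and is idle outside the segment.

The weights of the slots of a segment, other than its first, sum to less than $1$. The first slot contributes at most $1$ to $\Gamma$, and the two ends at most $2$ to $M$. So each segment has $M<3$ and $\Gamma+M/2<3$.

ii) \emph{Selecting vertices}: Write the profile of each segment as a convex combination of vertices of its polytope $\mathcal{Q}$. By Lemma \ref{face} with $\nu_i=0$, each vertex has at most $8$ free plateaus, and at most $2$ switchings that are not endpoints of these. Its variation is below $3\Pmax$. Lemma \ref{halving} selects one vertex per segment, with an error of at most $24\Pmax\log_2(2n)$. The energies at both ends of each segment are preserved, so the selected vertices join into admissible profiles.

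iii) \emph{Removing free plateaus}: At most $8n$ free plateaus remain. Consider one of level $\pm\theta\bar P_i$, with $0<\theta<1$. Identify the two ends of its interval to form a circle, and place $N$ equally spaced points on it. For each point, form the pattern equal to $\pm\bar P_i$ on the fraction $\theta$ of the circle that starts there, and to zero elsewhere. Each pattern has the sign and integral of the plateau, at most two interior switchings, and variation at most $4\Pmax$.

The average of these $N$ patterns is within $\bar P_i/N$ of the plateau. At most $N$ plateaus cover any instant, so passing to the averages costs an error of at most $\Pmax$. Lemma \ref{halving} then selects one pattern per plateau, with a further error of at most $32\Pmax\log_2(16n)$. As in Theorem \ref{main}, the result is admissible and conforms to the grid dispatch.

Each segment now has at most $2+4\cdot8=34$ switchings, which proves (\ref{perdevice}). The errors add up to at most $(56\log_2n+154)\Pmax$, which proves (\ref{logerror}).
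\end{proof}

The logarithm cannot be removed, whatever constant replaces $34$. The proof uses nested windows, as in lower bounds for bounded preemption \cite{alon}.

\begin{theo}\label{lower}
For all integers $s,h\ge1$ there is a fleet of $N$ discharge-only devices, with $(2s+1)^{h-1}\le N\le(2s+1)^h$, unit ratings and one window each, such that:
\begin{enumerate}
\item the constant demand $h/2$ is the aggregate of a dispatch with $J_i=2$ for all $i$;
\item every three-mode dispatch with $S_i\le s$ for all $i$ has zero aggregate on some interval.
\end{enumerate}
The error is thus at least $\log N/(2\log(2s+1))$, while $n=3N$.
\end{theo}

\begin{proof}
Let $b=2s+1$ and $T=1$. For each level $\ell=0,\dots,h-1$, divide $\mathcal{T}$ into $b^\ell$ equal windows. Give each window a device with $E_i(0)=\bar E_i$ equal to half its length, and $E_i^f=0$. Running every device at power $1/2$ gives the aggregate $h/2$, with $M_i=\Gamma_i=1$.

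In a three-mode dispatch, a device is on for at most half of its window. Divide the window into $b$ equal parts. At most $s$ parts have a switching in their interior, and the device is on throughout at most $\lfloor b/2\rfloor=s$ parts. So it is idle throughout some part. Start at level $0$, pass to the device whose window is that part, and repeat. After $h$ steps we reach an interval on which all $h$ available devices are idle.
\end{proof}

\section{On optimality of the number of switchings}
Throughout this Section one of R1--R3 is in force, and $d$ is a feasible demand with constant values $d_k$ on a grid of $K$ slots. Let $\mathcal{R}$ be the set of arrays $(y_{ik},e_{ik})$ satisfying
\begin{equation}\label{relax}
\begin{aligned}
&y_{ik}\in\mathcal{U}_i,\quad y_{ik}=0\ \text{ if slot $k$ is outside }\mathcal{A}_i,\\
&e_{i0}=E_i(0),\quad0\le e_{ik}\le\bar E_i,\quad e_{iK}\ge E_i^f,\\
&e_{ik}-e_{i,k-1}\le\Delta_k\,g_i(y_{ik}),\\
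&\textstyle\sum_iy_{ik}\ge d_k .
\end{aligned}
\end{equation}
In R1 and R2 the last two lines are imposed as equalities. In R2 we also require each $y_{ik}$ to be zero or of the sign of $d_k$. In these two regimes $g_i$ is linear on the range allowed in each slot, and in R3 it is a minimum of linear functions. Hence $\mathcal{R}$ is a polytope. We define $M_i(y)$ and $\Gamma_i(y)$ on it by (\ref{defJ}).

\begin{lemma}\label{exact}
For every dispatch $u$ serving $d$ there is $(y,e)\in\mathcal{R}$ with $e_{iK}=E_i(T)$ and no larger $M_i$ or $\Gamma_i$. Conversely, every $(y,e)\in\mathcal{R}$ yields a grid dispatch serving $d$, with final energies at least $e_{iK}$ and no larger $M_i$ or $\Gamma_i$.
\end{lemma}

\begin{proof}
Let $y_{ik}$ be the mean of $u_i$ over slot $k$, and $e_{ik}=E_i(t_k)$. The first claim follows from V2 and Jensen's inequality for $g_i$ and $|g_i|$.

The converse is immediate in R1 and R2. In R3, go through the slots in order. Whenever a device would overflow, reduce its charging power so that it is exactly full at the end of the slot. By induction,
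\[ E_i(t_k)=\min\{\bar E_i,\,E_i(t_{k-1})+\Delta_kg_i(y_{ik})\}\ge e_{ik}. \]
The aggregate can only increase, and $\Gamma_i$ can only decrease. After a reduction the device stays full for the rest of that charging run. So the magnitudes $a_1,\dots,a_r$ of the run become $a_1,\dots,a_{h-1},a',0,\dots,0$, for some $h$ and $0\le a'\le a_h$. With $a_0=0$, we have $|a_{h-1}-a'|+a'\le|a_{h-1}-a_h|+a_h$. By V1, $M_i$ does not increase.
\end{proof}

\begin{theo}\label{approx}
Let $d$ be feasible in one of R1--R3 and constant on each of $K$ slots. The minimum $J^*$ of $J$ over dispatches serving $d$ is the value of a linear program, and
\begin{equation}\label{sandwich}
\tfrac13J^*\le S^*\le2J^*+4K+12N .
\end{equation}
A grid dispatch serving $d$ with at most $6S^*+4K+12N$ switchings can be computed in polynomial time. So can a dispatch serving $d$ with at most ten times this bound, in which at most $1+\lfloor\log_2\kappa\rfloor$ devices modulate at any time.
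\end{theo}

\begin{proof}
The function $J$ is convex and piecewise linear on $\mathcal{R}$. By Lemma \ref{exact}, its minimum there equals $J^*$ and is attained by a grid dispatch serving $d$. Apply Theorem \ref{main} to this dispatch. Its first two statements preserve the aggregate and introduce no cross-charging, so the results still serve $d$. Finally, $J^*\le3S^*$ by (\ref{easy}).
\end{proof}

The same polytope gives a test for individual budgets. The following is immediate from (\ref{easy}), Lemma \ref{exact} and Theorem \ref{individual}.

\begin{corollary}
Given budgets $s_i\ge0$, add the constraints $J_i(y)\le3s_i$ to (\ref{relax}). If the resulting linear program is infeasible, no dispatch serving $d$ has $S_i\le s_i$ for all $i$. Otherwise, one can compute a three-mode dispatch with $S_i\le102s_i+34$ for all $i$, whose aggregate is within $56\Pmax\log_2\big(8\sum_i(3s_i+1)\big)$ of that of a dispatch serving $d$.
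\end{corollary}

One might fear that energy bounds force devices to move against each other, so that a smooth demand hides a large internal mileage. This does not happen.

\begin{theo}\label{mileage}
Let $u$ serve a step demand $d$ in one of R1--R3. There is a grid dispatch $y$ serving $d$, with no lower final energies and no larger $\Gamma_i$, such that
\begin{equation}\label{mileagebound}
\sum_iV(y_i)\le V(d)+4\sum_iW_i\bar P_i .
\end{equation}
\end{theo}

\begin{proof}
Add to (\ref{relax}) the constraints that $e_{iK}$ be at least the final energy under $u$, and that $\Gamma_i(y)\le\Gamma_i(u)$. The resulting polytope is nonempty by Lemma \ref{exact}. Let $(y,e)$ minimize $\sum_{i,k}\Delta_ky_{ik}^2$ over it. By the second part of that lemma, it suffices to prove (\ref{mileagebound}) for this $y$.

Fix a grid point $t_k$ and put $\delta_i=y_{i,k+1}-y_{ik}$. Call a device \emph{continuing} if it is available in both slots $k$ and $k+1$, and let $\mathcal{C}$ be the set of such devices. For $k\in\{0,K\}$ this set is empty. With $d_0=d_{K+1}=0$, we claim that
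\begin{equation}\label{local}
\sum_{i\in\mathcal{C}}|\delta_i|\le|d_{k+1}-d_k|+\sum_{i\notin\mathcal{C}}|\delta_i| .
\end{equation}
In R2 with $d_kd_{k+1}\le0$, the sign constraints prevent two $\delta_i$ from having opposite signs, and the claim is clear. We exclude this case.

For $i\in\mathcal{C}$, replace $y_{ik}$ and $y_{i,k+1}$ by their time-weighted mean, and $e_{ik}$ by the linear interpolant of $e_{i,k-1}$ and $e_{i,k+1}$. This respects all constraints on device $i$. Indeed, $g_i$ is concave and $|g_i|$ is convex, and in R1 and R2 the function $g_i$ is linear between the two values. By convexity, a small step towards the mean also respects them. For $\delta_i>0$ such a step is
\[ y_{ik}\mapsto y_{ik}+\frac{\varepsilon}{\Delta_k},\qquad y_{i,k+1}\mapsto y_{i,k+1}-\frac{\varepsilon}{\Delta_{k+1}}, \]
and for $\delta_i<0$ the signs are reversed. We call it \emph{smoothing}. It strictly reduces the objective.

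If two continuing devices had increments of opposite signs, smoothing both would preserve the aggregate and contradict optimality. Suppose then that $\delta_i\ge0$ on $\mathcal{C}$, with at least one strict inequality. The opposite case is symmetric. The aggregate in slot $k+1$ equals $d_{k+1}$, since otherwise we could smooth one device alone. The aggregate in slot $k$ is at least $d_k$. So $\sum_i\delta_i\le d_{k+1}-d_k$, and (\ref{local}) follows.

A device outside $\mathcal{C}$ has $\delta_i\ne0$ only at one of its at most $2W_i$ window endpoints, and then $|\delta_i|\le\bar P_i$. Add $\sum_{i\notin\mathcal{C}}|\delta_i|$ to both sides of (\ref{local}) and sum over $k$ to obtain (\ref{mileagebound}).
\end{proof}

The mileage can thus be estimated from the demand alone. Let $n_d$ be the number of jumps of $d$, and let $\Gamma^*$ be the minimum of $\Gamma$ over dispatches serving $d$.

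\begin{corollary}\label{law}
Let $X=V(d)/\Pmax+n_d+\Gamma^*$. In R1 and R2,
\begin{equation}
\tfrac14X\le S^*\le4\kappa X+32\kappa W .
\end{equation}
The upper bound also holds in R3.
\end{corollary}

\begin{proof}
If the aggregate equals $d$, then $n_d\le S$. By (\ref{easy}), also $V(d)/\Pmax\le M\le2S$ and $\Gamma^*\le S$. This gives the lower bound. For the upper bound use the coarsest grid, which has $K\le n_d+2W+1$. Apply Theorem \ref{mileage} to a minimizer of $\Gamma$, and then Theorem \ref{main}. Since $1\le N\le W$,
\[ S^*\le\frac{2V(d)}{\Pmin}+2\Gamma^*+4n_d+(8\kappa+24)W. \qedhere \]
\end{proof}

Finally, let the fleet be spread over $m$ areas, with step demands $d^a$ on a common grid. The areas are joined by lossless lines, whose flows are restricted only by constant capacities. In each area, storage output plus net import must equal the demand (R1) or be at least the demand (R3). Only switchings of devices are counted.

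\begin{corollary}
In this multi-area setting, under R1 or R3, Theorem \ref{approx} holds with $mK$ in place of $K$ in its bounds, and with modulating devices counted per area. Theorem \ref{mileage} holds with $\sum_aV(d^a)$ in place of $V(d)$.
\end{corollary}

\begin{proof}
Include the line flows and area balances in (\ref{relax}). Lemma \ref{exact} is unchanged, with flows averaged over slots. Applying Theorem \ref{main} in each area gives the first claim.

For the second, we only need to re-establish (\ref{local}). Regard each device, each area's spill and each area's demand as a terminal. Let it inject the increment of its net power injection across $t_k$. The increments of the line flows carry these injections. Decompose this flow into cycles and paths from terminals with positive injection to terminals with negative injection, each using lines in the direction of their increments.

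Suppose that a path joins a continuing device to another continuing device or to a spill. Add $\varepsilon/\Delta_k$ units along it in slot $k$, and remove $\varepsilon/\Delta_{k+1}$ units in slot $k+1$. The balances are preserved. Each affected flow or spill moves towards its value in the other slot, and each affected device is smoothed. This contradicts optimality. So every path at a continuing device has its other end at a demand or at a device outside $\mathcal{C}$. This is (\ref{local}), with $\sum_a|d^a_{k+1}-d^a_k|$ as the demand term.
\end{proof}

\section{Examples}
The following examples in regime R1 show that none of the four quantities $\Gamma$, $M$, $K$ and $N$ can be dropped from the upper bound in (\ref{sandwich}). All devices are bidirectional and always available, with $\bar P_i=\bar E_i=1$ and $E_i^f=0$.

\subsection{Deep cycles vs.\ fast cycles}
Let all devices start full, and let $d$ take the values $1,-1,1,\dots$ on $K$ slots of length $N$. Equal sharing has $M=2K$. However, every device must be completely emptied or filled in every slot, so $S^*\ge\Gamma^*=NK$. Total variation alone, the usual convex surrogate for a number of jumps, underestimates $S^*$ by a factor of at least $N/2$.

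Now let $d$ take the values $N,-N,N,\dots$ on $K$ slots of length $1/K$. Every device must alternate between $1$ and $-1$. Here $\Gamma^*=N$, whereas $S^*=N(K+1)$.

\subsection{Small demands}
A single device, initially full, that follows $\varepsilon,-\varepsilon,\varepsilon,\dots$ on $K$ unit slots has $S^*=K+1$. Next, let $N$ devices each hold energy $\varepsilon$, and let $d=N\varepsilon$ on one unit slot. Then $S^*=2N$. In both cases $J^*$ tends to zero with $\varepsilon$.

\section{Conclusions}
For storage fleets with availability windows, switching is governed by one convex quantity, the sum of normalized mileage and normalized throughput. For step demands, it determines the minimum number of switchings within a factor of six and a linear additive term, unless losses, cross-charging and exact balance are all present. For devices limited to idle and rated power, a pooled budget of this order entails an error of at most three times the largest rating. Individual budgets entail an error of logarithmic order in the worst case.

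The constants have not been optimized, and those of Theorem \ref{individual} are of mainly asymptotic interest. We do not know whether a single modulating device suffices in Theorem \ref{main} with a factor independent of $\kappa$, or whether the dependence on $s$ in Theorem \ref{lower} is sharp. Self-discharge, unequal charge and discharge ratings, and minimum dwell times are not covered.

\appendices

\section{Proof of Lemma \ref{merit}}\label{appmerit}
If the jobs split into two nonempty groups with no overlap between their intervals, we treat the groups separately. So assume that they do not. The endpoints cut $\bigcup_jI_j$ into consecutive \emph{cells} $h=1,\dots,H$, where $H<2L$. Let $\delta_h$ be the length of cell $h$, and let $D_h>0$ be the sum of the levels $c_j$ of the jobs present in it.

i) \emph{A family of merit orders}: Let $z\in[0,\infty)^L$, and let $\mathrm{sat}$ denote projection onto $[0,1]$. In each cell $h$ where it is present, job $j$ offers the power $p_j$, divided among \emph{tiers} $\ell=0,1,\dots$. The amount offered at tier $\ell$ or above is
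\[ p_j\,\mathrm{sat}\big(z_j-(\ell-1)H-h+1\big). \]
Write $z_j=aH+b-1+\theta$, with integers $a\ge0$ and $1\le b\le H$, and $0\le\theta<1$. The job offers everything at tier $a+1$ in cells before $b$, and everything at tier $a$ in cells after $b$. In cell $b$ it offers the fraction $\theta$ at tier $a+1$ and the rest at tier $a$. If $\theta>0$, we say that its offer is \emph{split} there. We call $a$ its \emph{base tier}.

The offer of job $j$ at tier $\ell$ has \emph{rank} $\ell L+j$. Each cell accepts offers in decreasing order of rank until their total reaches $D_h$. Let $G_{h,r}(z)$ be the total offered in cell $h$ at rank $r$ or above. It is continuous, nondecreasing in $z$, and affine on each unit cube with integer corners. The \emph{marginal rank} $r_h$ is defined by
\[ G_{h,r_h}(z)\ge D_h>G_{h,r_h+1}(z). \]
Let $w_{jh}(z)$ be the power accepted from job $j$, and let
\[ Y_j(z)=\sum_{h\subseteq I_j}\delta_h\,(w_{jh}(z)-c_j). \]
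These functions are continuous and sum to zero. Raising $z_j$ leaves the other jobs' offers unchanged and does not decrease the amount ranked above any of them. Hence it does not increase $Y_{j'}$ for $j'\ne j$. We seek $z$ with $Y(z)=0$.

ii) \emph{A bound on the tiers}: Call $z$ \emph{safe} if $Y_j(z)\le0$ whenever $z_j>0$. Let $z$ be safe with $Y(z)\ne0$. Some job has $Y_j>0$, and so $z_j=0$.

Suppose that an integer $\alpha\ge1$ is not a base tier, and that the set $\mathcal{S}$ of jobs with base tier above $\alpha$ is nonempty. All offers of $\mathcal{S}$ outrank all other offers. In cell $h$, the jobs of $\mathcal{S}$ therefore supply the minimum of $D_h$ and the sum of their ratings, counting only those present. This is at least the sum of their levels. It is strictly more in a cell shared by $\mathcal{S}$ and its complement, and such a cell exists by assumption. Hence $\sum_{j\in\mathcal{S}}Y_j>0$, which contradicts safety.

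The base tiers thus form an initial segment of the nonnegative integers. It follows that $z_j<LH$ and $r_h\le L^2+L$.

iii) \emph{Finding $z$}: The \emph{type} of a safe $z$ consists of the integers $\lfloor z_j\rfloor$, the ranks $r_h$, and the set $U=\{j:Y_j(z)\le0\}$. Start from $z=0$, which is safe. While $Y(z)\ne0$, replace $z$ by a vertex maximizer of $\sum_jz_j'$ subject to
\begin{equation}\label{celllp}
\begin{aligned}
&\lfloor z_j\rfloor\le z_j'\le\lfloor z_j\rfloor+1 &&\forall\,j,\\
&G_{h,r_h}(z')\ge D_h\ge G_{h,r_h+1}(z') &&\forall\,h,\\
&Y_j(z')\le0 &&\forall\,j\in U,\\
&z_j'=0 &&\forall\,j\notin U.
\end{aligned}
\end{equation}
Under the first two lines, $G$ and $Y$ are affine. So this is a linear program, whose data depend only on the input and the type. The point $z$ is feasible. The maximizer $z'$ is safe, and no component of its type is smaller than that of $z$.

Suppose that $z'$ has the same type as $z$ and that $Y(z')\ne0$. Some $j\in U$ has $Y_j(z')<0$. Equality of types gives $z_j'<\lfloor z_j\rfloor+1$ and $G_{h,r_h+1}(z')<D_h$ for all $h$. By continuity and monotonicity, a small increase of $z_j'$ preserves (\ref{celllp}). This contradicts optimality.

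Hence $\sum_j\lfloor z_j\rfloor+\sum_hr_h+|U|$ increases at each step that does not reach $Y=0$. By ii) it is $O(L^3)$. The procedure therefore ends after $O(L^3)$ linear programs. Fix the resulting values $w_{jh}$. They satisfy the first two statements of the Lemma.

iv) \emph{Scheduling within a cell}: A job is \emph{special} in cell $h$ if its offer is split there or if it owns the rank $r_h$. Any other job has $w_{jh}\in\{0,p_j\}$, and keeps this value throughout the cell. The special jobs are scheduled by the classical zero-laxity rule; see \cite{megow} for a version with equal ratings.

Let $\tau$ be the time left in the cell, and $x_j$ the part of $\delta_hw_{jh}$ not yet delivered. Initially all special jobs are \emph{active}, and $D'$ is the sum of their $w_{jh}$. Active jobs supply $D'$ in order of index, each being filled to its rating before the next is used. If an active job has $x_j=0$ or $x_j=p_j\tau$, and is not the only active one, it is \emph{frozen} at power $0$ or $p_j$ respectively. That power is then deducted from $D'$. Jobs are frozen one at a time. The rule maintains
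\[ 0\le x_j\le p_j\tau,\qquad\sum_{j\text{ active}}x_j=D'\tau, \]
since a lone active job runs at the constant power $x_j/\tau$. So the active jobs can always supply $D'$, and all $x_j$ vanish at the end of the cell. At most one job is strictly between $0$ and its rating at any time. This defines $w_j$ and proves the first three statements.

v) \emph{Counting}: The number of freezes in a cell is less than its number of special jobs, and hence at most its number of split offers. So there are at most $L$ freezes in all. A freeze changes the total supplied by the other active jobs by at most $2p$. They are filled in a fixed order and have ratings at least $p$, so at most three of them change. This gives at most $4L$ discontinuities inside cells.

Say that a job is \emph{touched} at a cell boundary if its interval begins or ends there, or if its offers differ on the two sides. Each job is touched at most four times, which accounts for at most $4L$ pairs. A job with a split offer is touched at both ends of that cell. The owners of marginal ranks account for at most $2H\le4L$ further pairs.

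Any remaining discontinuity belongs to a job that is untouched, and special on neither side. It is a change of $w_{jh}$ by $p_j\ge p$. To count these, pass from one cell to the next by updating the touched jobs one at a time, adding or removing $c_j$ from the cell's demand when job $j$ enters or leaves. In each update, the other jobs have unchanged offers and supply, in order of rank, the demand less the power of $j$. This residual changes by at most $p_j\le2p$, and their powers all move in the same direction. So their absolute changes sum to at most $2p$.

There are at most $4L$ updates, and hence at most $8L$ remaining discontinuities. The total is at most $4L+4L+4L+8L=20L$. \hfill$\square$

\section{Proof of Lemma \ref{halving}}\label{apphalving}
Call $j$ \emph{unsettled} if at least two of its patterns have positive weight, and let $r$ be the number of unsettled indices. Suppose that $r\ge4$, and put $h=\lfloor r/4\rfloor$, so that $r\le7h$.

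List all upward jumps of all patterns of the unsettled indices in chronological order, breaking ties arbitrarily. The \emph{mass} of an entry is the size of the jump times the weight of its pattern. Patterns vanish outside $\mathcal{T}$, so the upward jumps of each sum to at most $\Lambda/2$. Thus each entry has mass at most $\Lambda/2$, and the whole list at most $r\Lambda/2$. Cut the list greedily into at most $h$ consecutive blocks, each of mass at most
\[ \frac{r\Lambda}{2h}+\frac{\Lambda}{2}\le4\Lambda . \]
Do the same with the downward jumps.

Consider the nonnegative weights that sum to one for each unsettled index and preserve the mass of every block. They form a nonempty polytope defined by at most $r+2h$ equations. Move to one of its vertices. It has at most $r+2h$ positive weights, so at most $2h\le r/2$ indices remain unsettled.

At any time, the sum of the $r$ combinations is the mass of an initial part of the first list, minus the mass of an initial part of the second. An initial part consists of whole blocks, whose masses are preserved, and a portion of one block, whose mass lies in $[0,4\Lambda]$ both before and after the move. So the sum changes by at most $8\Lambda$.

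After at most $\log_2n$ rounds, at most three indices are unsettled. Select any of their patterns. Every pattern is bounded by $\Lambda/2$ in absolute value, so this adds an error of at most $3\Lambda$. The total is at most $8\Lambda\log_2(2n)$.

Each round multiplies a common denominator of the weights by an integer of size polynomial in the input. The procedure therefore takes polynomial time. \hfill$\square$

\end{document}
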